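\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[table]{xcolor}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\let\epsilon\varepsilon
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathsf{P}}
\newcommand{\PK}{\mathsf{P}_{\!K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\OPT}{OPT}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Training a Bounded-Weight Stump Ensemble in the Space of\\
One Split Takes $\Theta(\log\log(1/\epsilon))$ Passes}
\author{Claude}
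\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ta and Vu (ESA 2026) showed that one pass over a data stream and $\tO(1/\epsilon)$
bits per feature suffice to find a decision tree split within additive $\epsilon$ of
optimal.\footnote{$\tO$ and $\tOm$ suppress factors polylogarithmic in the number of
features $d$, the feature range $N$, the stream length $m$, and $1/\epsilon$.}
We determine how many passes it takes to train an entire ensemble in that space. The
task is to output a sum of decision stumps on $d$ features, of total weight at most
one, whose training loss is within $\epsilon$ of the best such sum. Adding one stump
per pass, as boosting does, takes $O(1/\epsilon)$ passes.

For the squared, logistic and exponential losses, we give a randomized $p$-pass
algorithm with space $\tO(d/\epsilon^{\gamma_p})$, where $\gamma_p=2^p/(2^p-1)$. For
the squared loss and every fixed $p$, we prove a lower bound that matches it up to
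polylogarithmic factors when $d=\lceil\epsilon^{-\gamma_p}\rceil$. Hence, among space
bounds linear in $d$, the exponents $2,\frac43,\frac87,\dots$ are optimal. For the same
loss, $(1\pm o(1))\log_2\log_2(1/\epsilon)$ passes are necessary and sufficient to
achieve space $\tO(d/\epsilon)$ for all $d$.

The algorithm takes the gradient of the loss from a Count--Min sketch and its curvature
from a small sample. The lower bound makes the optimal ensemble evaluate a random
sparse ReLU network, and shows that each pass gets through only one layer.
\end{abstract}

\section{Introduction}\label{sec:intro}

A decision tree is seldom used alone. AdaBoost~\cite{FreundS97}, gradient
boosting~\cite{MasonBBF99,Friedman01} and XGBoost~\cite{ChenG16} return a weighted sum
of many shallow trees, each fitted to the residuals of its predecessors. When the data
can only be scanned, this dependence is costly. Every new tree changes the residuals,
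so the statistics collected for one tree do not serve the next.

The cost of a single step is now understood. Ta and Vu~\cite{TaV26} find a split within
additive $\epsilon$ of optimal in one pass with $\tO(1/\epsilon)$ bits per feature, and
they prove a matching lower bound for one feature. For a whole ensemble on $d$ features
there are two standard options. One can keep the space at $\tO(d/\epsilon)$ and make a
number of passes polynomial in $1/\epsilon$. Or one can make a single pass, store a
sample in $\tO(d/\epsilon^2)$ bits, and train on the sample.

We show that a doubly logarithmic number of passes already achieves the smaller space
bound for ensembles of stumps with bounded total weight. For the squared loss we show
that this many passes are needed, and we find, for each fixed number of passes, the
smallest exponent $\gamma$ for which space $\tO(d/\epsilon^{\gamma})$ is possible.

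\paragraph{Related Work.}
Tree learning from streams goes back to Domingos and Hulten~\cite{DomingosH00}, who
assume i.i.d.\ examples. Pham, Ta and Vu~\cite{PhamTV25} and Ta and Vu~\cite{TaV26}
treat one split on a worst-case stream, and Tatti~\cite{Tatti26} studies the time needed
to maintain a split on sparse data. We use the worst-case model of~\cite{TaV26} and the
same two data structures.

Viewing boosting as convex optimization under an $\ell_1$ constraint is
classical~\cite{MasonBBF99,Zhang03,RossetZH04}. The greedy, or Frank--Wolfe, method
reaches error $\epsilon$ in $O(1/\epsilon)$ iterations~\cite{Zhang03,Jaggi13}, and
acceleration~\cite{Nesterov05} lowers this to $\tO(\epsilon^{-1/2})$. Each iteration
reads the data. Distributed boosting needs only $O(\log(1/\epsilon))$ rounds when the
data are realizable, or when a constant multiple of the optimal error is
acceptable~\cite{BalcanBFM12,ChenBC16}. We make neither assumption. Lower bounds for
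parallel boosting~\cite{KarbasiL24} count calls to a black-box weak learner and do not
concern memory. One-pass space lower bounds are known for linear
prediction~\cite{DaganKS19} and for itemset frequencies~\cite{LibertyMTU16}.

The update in our algorithm minimizes a subsampled loss corrected by a full gradient.
This update is not new: it underlies DANE~\cite{ShamirSZ14}, the iterative Hessian
sketch~\cite{PilanciW16}, and surrogate-loss methods for distributed
estimation~\cite{WangKSZ17,JordanLY19}. The fast rates in those works rest on strong
convexity in the parameters, or on a restricted-eigenvalue or tangent-cone condition.
Stumps can be arbitrarily correlated, so we use instead a condition-free comparison
between sample and stream. It is a special case of the optimistic rates of Srebro,
Sridharan and Tewari~\cite{SrebroST10}. Exponents involving $2^{-p}$ also occur in
batched bandits and batched optimization~\cite{PerchetRCS16,DuchiRY18}, where the
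resource is the number of queries.

Our main lower bound has the outline of pointer chasing~\cite{NisanW93}, but the
pointers are long real vectors, and an algorithm can always learn a small part of each
one ahead of time. To handle this we use exponential tilting, as Chakrabarti and
Regev~\cite{ChakrabartiR12} did for Gap-Hamming. We also expose the coordinates of two
vectors in opposite orders, an idea from interactive data-processing
inequalities~\cite{LiuCV17,HadarLPS19}.

\paragraph{Problem formulation.}
Write $[k]=\{1,\dots,k\}$. The input is a sequence of examples
$(x_1,y_1),\dots,(x_m,y_m)$ with $x_i\in[N]^d$ and with labels of logarithmically many
bits. It is presented in the same arbitrary order in every pass. Space is measured in
bits, and the output is computed from the final memory state.

A tree has tests of the form ``feature $i$ is at most $t$'' and real numbers at its
leaves. A \emph{stump} is a tree of depth at most one. The \emph{weight} of a tree is
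the largest absolute value of a leaf. Let $\cF_h$ be the set of sums of trees of depth
at most $h$ whose weights add up to at most $1$. The number of trees is unrestricted.
Equivalently, $\cF_h$ is the convex hull of the finite set $\cH_h$ of trees of depth at
most $h$ with leaves in $\{-1,+1\}$. For a loss $\ell$, put
\[
L(f):=\frac1m\sum_{i=1}^m\ell(f(x_i),y_i),\qquad \OPT:=\min_{f\in\cF_h}L(f).
\]
An ensemble $f$ is \emph{$\epsilon$-optimal} if $f\in\cF_h$ and $L(f)\le\OPT+\epsilon$.
We call $\ell$ \emph{regular} if there are constants $\alpha>0$ and $\beta\ge1$ such that
its derivatives in the first argument satisfy
\[
|\ell'(t,y)|\le\beta\quad\text{and}\quad\alpha\le\ell''(t,y)\le\beta
\qquad\text{for all $t\in[-1,1]$ and all labels $y$.}
\]
We assume that $\ell'$ can be evaluated to inverse-polynomial precision in
polylogarithmic time and space.

\paragraph{Regression.}
The squared loss $(t-y)^2$ with $y\in[-1,1]$ is regular. If the labels and the total
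weight are bounded by $M$ instead of $1$, rescaling replaces $\epsilon$ by
$\epsilon/M^2$. For stumps on binary features, the problem is the constrained Lasso with
a $\pm1$ design matrix whose rows arrive in the stream.

\paragraph{Classification.}
For $y\in\{-1,+1\}$ and any constant $B>0$, the logistic loss $\ln(1+e^{-Byt})$ and the
exponential loss $e^{-Byt}$ are regular. They give the objectives of logistic boosting
and AdaBoost over ensembles of total weight at most $B$.

\paragraph{Motivation.}
In out-of-core training, a pass is a full read of external storage. It therefore matters
whether the sequential nature of boosting belongs to the optimization problem or only to
the usual algorithm. Our results show that most of it belongs to the algorithm, and they
quantify the part that does not.

\paragraph{Our results.}
Throughout, $\gamma_p:=2^p/(2^p-1)$. Table~\ref{tab:results} lists the bounds for stumps.
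\begin{itemize}
\item For every regular loss and fixed depth $h$, an $\epsilon$-optimal ensemble can be
found with high probability in $p$ passes and $\tO(d/\epsilon^{\gamma_p}+d^h/\epsilon)$
space (Theorem~\ref{thm:upper}). For stumps this is $\tO(d/\epsilon^{\gamma_p})$.
\item For stumps, the squared loss and every fixed $p$, each randomized $p$-pass
algorithm needs $\tOm(\min\{d,\epsilon^{-\gamma_p}\}^2)$ space, even on binary features
and labels (Theorem~\ref{thm:lower}). At $d=\lceil\epsilon^{-\gamma_p}\rceil$ this is
$\tOm(d/\epsilon^{\gamma_p})$.
\item In the same setting, the number of passes needed to achieve space
$\tO(d/\epsilon)$ for all $d$ is $\log_2\log_2(1/\epsilon)$, up to an additive
$O(\log\log\log(1/\epsilon))$ (Corollary~\ref{cor:passes}).
\item Further passes save little. For stumps and the squared loss, $p$ passes require
$\Omega(d/(p\epsilon))$ space for every $d$, on features with $O(1/\epsilon)$ values
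(Theorem~\ref{thm:floor}).
\end{itemize}

The upper bound is not claimed to be tight for each pair $(d,\epsilon)$. What is tight
is the exponent of $1/\epsilon$ in a bound that is linear in $d$. Our lower bounds cover
stumps under the squared loss, and they use the requirement that the output obey the
weight bound. Finally, the algorithm solves the optimization problem above; it does not
reproduce the sequence of trees chosen by a particular boosting implementation.
Appendix~\ref{sec:omitted} contains the proofs of three auxiliary lemmas.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|l|}
\hline
\textbf{Task} & \textbf{Passes} & \textbf{Space} & \textbf{Reference}\\\hline
\multicolumn{4}{|l|}{\textit{Upper bounds}}\\\hline
One split & $1$ & $\tO(d/\epsilon)$ & \cite{TaV26}\\\hline
Ensemble & $1$ & $\tO(d/\epsilon^2)$ & uniform sampling\\\hline
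Ensemble & $O(1/\epsilon)$ & $\tO(d/\epsilon)$ & \cite{Jaggi13} with \cite{CormodeM05}\\\hline
\rowcolor{gray!10}
Ensemble & $p$ & $\tO(d/\epsilon^{\gamma_p})$ & Theorem~\ref{thm:upper}\\\hline
\rowcolor{gray!10}
Ensemble & $\lceil\log_2\log_2\frac1\epsilon\rceil+1$ & $\tO(d/\epsilon)$ & Theorem~\ref{thm:upper}\\\hline
\multicolumn{4}{|l|}{\textit{Lower bounds (squared loss)}}\\\hline
One split, $d=1$ & $1$ & $\Omega(1/\epsilon)$ & \cite{TaV26}\\\hline
\rowcolor{gray!10}
Ensemble, $d=\lceil\epsilon^{-\gamma_p}\rceil$ & fixed $p$ & $\tOm(d/\epsilon^{\gamma_p})$ & Theorem~\ref{thm:lower}\\\hline
\rowcolor{gray!10}
Ensemble, every $d$ & any $p$ & $\Omega(d/(p\epsilon))$ & Theorem~\ref{thm:floor}\\\hline
\end{tabular}
\caption{Space for additive error $\epsilon$ on $d$ numerical features. An ensemble is a
sum of stumps of total weight at most one, and $\gamma_p=2^p/(2^p-1)$.}
\label{tab:results}
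\end{table}

\section{Algorithms}\label{sec:alg}

A sample of $K$ examples estimates the loss of every ensemble to within about
$K^{-1/2}$. Suppose, however, that we already hold an ensemble $f$ with excess loss
$\Delta$. The first-order part of $L$ around $f$ consists of range sums of residuals, so
a sketch can supply it. The sample is then needed only for the remainder, which is small
near the optimum. We will see that the excess loss drops to about $\sqrt{\Delta/K}$ in
one pass.

\begin{theorem}\label{thm:upper}
Fix a depth $h\ge1$ and a regular loss. For every $\epsilon\in(0,1/2)$ and $p\ge1$ there
is a randomized $p$-pass algorithm that uses $\tO(d/\epsilon^{\gamma_p}+d^h/\epsilon)$
space and, with probability $1-1/\mathrm{poly}(dN/\epsilon)$, outputs an
$\epsilon$-optimal ensemble of $O(1/\epsilon)$ trees. Its running time is polynomial in
$m,d,N,1/\epsilon$. With $p=\lceil\log_2\log_2(1/\epsilon)\rceil+1$, the space is
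$\tO(d^h/\epsilon)$.
\end{theorem}

In this section $\cH=\cH_h$, $\cF=\cF_h$, and constants may depend on $h,\alpha,\beta$.
Note that $\cH=-\cH$ and $\ln|\cH|=O(\log(2dN))$. For a function $\phi$ of an example,
$\Pm\phi$ is its average over the stream, and $\PK\phi$ is its average over $K\ge3$
independent uniform samples from the stream. We abbreviate $\ell(f(x),y)$ to $\ell(f)$,
and likewise for $\ell'$. The algorithm has an accuracy parameter $\eta$ and a failure
parameter $\delta=1/\mathrm{poly}(dN/\epsilon)$, and we set
\[
\rho:=\frac{\ln^2K\cdot\ln(|\cH|/\delta)}{K}.
\]

\subsection{One pass of the algorithm}

We use the following guarantee of the Count--Min sketch~\cite{CormodeM05}. Given a stream
of keys from a universe $U$ with nonnegative weights of total $W$, a sketch with
$O(k\log(|U|/\delta))$ counters estimates the total weight of every key to within $W/k$,
with probability at least $1-\delta$.

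\begin{lemma}\label{lem:sketch}
Given $f\in\cF$ in memory, one pass and $\tO(d^h/\eta)$ additional space suffice to build
a structure that, with probability at least $1-2\delta$, returns for every $T\in\cH$ a
number $\widehat g(T)$ with $|\widehat g(T)-\Pm[\ell'(f)\,T]|\le\eta$.
\end{lemma}

\begin{proof}
Let a key be an $h$-tuple of pairs (feature, dyadic interval). An example matches a key
if each listed feature lies in the listed interval, so it matches $\tO(d^h)$ keys. Round
its residual $\ell'(f(x),y)$ to a multiple of $\eta/2$ and add the result to all matched
keys. Positive and negative residuals go to separate sketches. Each leaf of $T$ is a
disjoint union of $\tO(1)$ keys. Hence, up to a rounding error of $\eta m/2$, the number
$m\,\Pm[\ell'(f)T]$ is a signed sum of $\tO(1)$ key totals. Each sketch has total weight
$\tO(d^hm)$, so $k=\tO(d^h/\eta)$ suffices. The value of $m$ is counted during the pass.
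\end{proof}

For a probability vector $c$ on $\cH$, let $f_c:=\sum_Tc_TT$.

\begin{tcolorbox}[title=Algorithm for training an ensemble,fonttitle=\bfseries,breakable]
Start from $f=0$. Repeat the following $p$ times with fresh randomness, then output $f$.
\begin{enumerate}
\item In one pass, draw $K$ examples using $K$ independent reservoirs of size one, and
build the structure of Lemma~\ref{lem:sketch} for the current $f$.
\item Find a probability vector $c$ with $O(1/\eta)$ nonzero entries that minimizes
\[
\Phi(c):=\sum_{T\in\cH}c_T\,\widehat g(T)+\PK\bigl[\ell(f_c)-\ell'(f)\,f_c\bigr]
\]
to within $\eta$.
\item Replace $f$ by $f_c$, and discard the sample and the sketches.
\end{enumerate}
\end{tcolorbox}

Step~2 does not read the stream. The function $\Phi$ is convex, and its second derivative
along any segment of the simplex, parametrized by $[0,1]$, is at most $4\beta$. Thus $t$
Frank--Wolfe iterations reach error $O(\beta/t)$ with at most $t+1$ nonzero
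entries~\cite{Jaggi13}. An iteration enumerates $\cH$ and evaluates one partial derivative
at a time, to precision a small multiple of $\eta$. This takes polynomial time and
$\tO(K+1/\eta)$ working space.

\subsection{Convergence}

The first lemma says that the sample sees a constant fraction of the squared norm of
every ensemble, up to an additive error of order $1/K$ rather than $1/\sqrt K$. A bound of
this form follows from~\cite{SrebroST10}. The appendix gives a direct proof by the
sparsification argument used for margin bounds~\cite{SchapireFBL98}.

\begin{lemma}\label{lem:isometry}
With probability at least $1-\delta$, every $g\in\cF$ satisfies
$\Pm g^2\le43\,\PK g^2+O(\rho)$.
\end{lemma}

\begin{lemma}\label{lem:progress}
There is a constant $C_1\ge1$ with the following property. If a pass starts from $f$ with
$L(f)=\OPT+\Delta$, then with probability at least $1-4\delta$ it ends with an ensemble
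$f^+$ such that
\[
L(f^+)-\OPT\le C_1\bigl(\sqrt{\Delta\rho}+\rho+\eta\bigr).
\]
\end{lemma}

\begin{proof}
Fix a minimizer $f^\star$ of $L$ over $\cF$, and define
\[
g:=f^+-f^\star,\qquad \xi:=\ell'(f^\star)-\ell'(f),\qquad
Q:=\ell(f^+)-\ell(f^\star)-\ell'(f^\star)g.
\]
Regularity gives $\frac\alpha2g^2\le Q\le\frac\beta2g^2$. Optimality of $f^\star$ gives
$\Pm[\ell'(f^\star)(f'-f^\star)]\ge0$ for all $f'\in\cF$. Taking $f'=f$, we get
$\Delta\ge\frac\alpha2\Pm(f-f^\star)^2$, and therefore $\Pm\xi^2\le2\beta^2\Delta/\alpha$.

The function $\xi$ is bounded by $2\beta$ and is determined before the sample is drawn. By
Bernstein's inequality and a union bound, with probability at least $1-\delta$,
\[
\chi:=\max_{T\in\cH}\bigl|(\Pm-\PK)[\xi T]\bigr|=O\bigl(\sqrt{\Delta\rho}+\rho\bigr).
\]
Assume this event and those of Lemmas~\ref{lem:sketch} and~\ref{lem:isometry}. Comparing
$\Phi$ at the chosen $c$ and at a vector representing $f^\star$ gives
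\[
\Pm[\ell'(f)g]+\PK\bigl[\ell(f^+)-\ell(f^\star)-\ell'(f)g\bigr]\le3\eta.
\]
The left side equals $\Pm[\ell'(f^\star)g]+\PK Q-(\Pm-\PK)[\xi g]$. Since $g/2\in\cF$,
\begin{equation}\label{eq:basic}
\Pm[\ell'(f^\star)g]+\PK Q\le3\eta+2\chi.
\end{equation}
Both terms on the left are nonnegative, so each is at most $3\eta+2\chi$.
Lemma~\ref{lem:isometry}, applied to $g/2$, shows that
$\Pm Q\le43(\beta/\alpha)\PK Q+O(\rho)$. The claim follows because
$L(f^+)-\OPT=\Pm[\ell'(f^\star)g]+\Pm Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $p=\lceil\log_2\log_2(1/\epsilon)\rceil+1$ we have $2^p-1\ge\log_2(1/\epsilon)$, so
$\epsilon^{-\gamma_p}\le2/\epsilon$. We may therefore assume that $p$ is at most this
value. Put $\eta:=\epsilon/(4C_1)$ and $\bar\rho:=4C_1^2\rho$. Choose
$K=\tO(\epsilon^{-\gamma_p})$ so that $\bar\rho\le(\epsilon/\beta)^{\gamma_p}$. Then
$\bar\rho\le\epsilon$ and $2C_1(\rho+\eta)\le\epsilon$.

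Let $\Delta_t$ be the excess loss after $t$ passes; we have $\Delta_0\le\beta$. With
probability at least $1-4p\delta$, Lemma~\ref{lem:progress} gives
$\Delta_{t+1}\le\max\{\epsilon,\sqrt{\bar\rho\Delta_t}\}$ for all $t<p$. By induction,
\[
\Delta_t\le\max\bigl\{\epsilon,\ \beta\,\bar\rho^{\,1-2^{-t}}\bigr\}.
\]
As $1-2^{-p}=1/\gamma_p$, we get $\Delta_p\le\epsilon$. The sample occupies $\tO(dK)$
bits, the sketches $\tO(d^h/\epsilon)$ bits, and the ensemble $\tO(1/\epsilon)$ bits.
\end{proof}

\section{Lower bounds}\label{sec:lower}

From now on $h=1$, the loss is the squared loss, and labels are $\pm1$. An algorithm
\emph{solves the problem} if on every stream it outputs an $\epsilon$-optimal ensemble
with probability at least $2/3$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $k_0$ such that the following holds. Let $p,d\ge1$ and
$\epsilon\in(0,1)$, and put $k:=\min\{d,\epsilon^{-\gamma_p}\}$. If $k\ge k_0$ and
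$k\ge(\ln k)^{300p2^p}$, then every randomized $p$-pass algorithm that solves the problem
uses at least
\[
k^2/(\ln k)^{600p}
\]
bits, even if all features are binary and $m\le k^6$.
\end{theorem}

On binary features, one pass and $\tO(d^2)$ bits suffice to store all first and second
moments, which determine $L$. So for binary features and $d\le\epsilon^{-\gamma_p}$, a
fixed number $p$ of passes saves at most a polylogarithmic factor over one pass.

\begin{corollary}\label{cor:passes}
Fix $c>0$, let $\epsilon$ be sufficiently small, and put $t:=\ln(1/\epsilon)$. An algorithm
that solves the problem for all $d$ in space $(d/\epsilon)\log^c(dNm/\epsilon)$ must make
more than $\log_2t-3\log_2\ln t$ passes.
\end{corollary}

\begin{proof}
Suppose that it makes $p$ passes with $2^p\le t/\ln^3t$, so that $p\le2\ln t$. Take
$d=\lceil\epsilon^{-\gamma_p}\rceil$. Then $t\le\ln k\le2t$ and $300p2^p\ln\ln k\le t$, so
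Theorem~\ref{thm:lower} applies. It gives a lower bound of
\[
\frac{d}{2\epsilon}\exp\Bigl(\frac{t}{2^p-1}-600p\ln(2t)\Bigr)
\ge\frac d\epsilon\exp\bigl(\ln^3t-O(\ln^2t)\bigr).
\]
On these instances the assumed space is $(d/\epsilon)\cdot O(t^c)$, which is smaller.
\end{proof}

We derive Theorem~\ref{thm:lower} from a statement with more convenient parameters.

\begin{proposition}\label{prop:lower}
Let $n$ exceed a sufficiently large absolute constant, let $p\ge1$, and put
$\Lambda:=\ln n$ and $R:=\Lambda^{100p}$. Suppose that
\[
n\ge R^{2^p+1},\qquad d\ge(p+2)n,\qquad \epsilon\le n^{-(1-2^{-p})}/R.
\]
Then every $p$-pass algorithm that solves the problem on binary features, for streams of
length $2(p+1)n^5$, uses more than $n^2/R$ bits.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R':=(\ln k)^{100p}$ and $n:=\lfloor k/R'^2\rfloor$, so that $R\le R'$. The hypothesis
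gives $k\ge2R'^{\,2^p+3}$. Hence $n\ge R'^{\,2^p+1}$, and in particular $n$ is large.
Moreover $(p+2)n\le k\le d$ and
$\epsilon\le k^{-(1-2^{-p})}\le(nR^2)^{-(1-2^{-p})}\le n^{-(1-2^{-p})}/R$.
Proposition~\ref{prop:lower} gives the bound
$n^2/R\ge k^2/(4R'^5)\ge k^2/(\ln k)^{600p}$, on streams of length at most $k^6$.
\end{proof}

Sections~\ref{sec:instance}--\ref{sec:hidden} prove the proposition. We encode the layers
of a random ReLU network in the correlations between features, and place them in the stream
in reverse order. We then show that any $\epsilon$-optimal ensemble reveals the output of
the network, while $p$ passes with small memory do not. In these sections $C$ and all
implicit constants are absolute, and inequalities are asserted for large $n$. The assumption
$n\ge R^{2^p+1}$ implies $p\le\log_2\Lambda$.

\subsection{The hard instance}\label{sec:instance}

\paragraph{The network.}
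For $j\ge0$ define
\[
q_j:=(R/n)^{2^{-j}},\qquad \theta_j:=\sqrt{2\ln(1/q_j)},\qquad \omega_j:=q_j^{-1/2}.
\]
Thus $\omega_{j+1}=\sqrt{\omega_j}$. For $0\le j\le p$ we have $R/n\le q_j\le1/R$,
$\omega_j\ge\sqrt R$, and $1\le\theta_j\le\sqrt{2\Lambda}$. Let
\[
\sigma_j(t):=\min\{(t-\theta_j)_+,\Lambda\},\qquad
v_j:=\E\,\sigma_j(g)^2\quad\text{for }g\sim N(0,1).
\]
The normal density at $\theta_j+s$ is $q_je^{-\theta_js}$ times the density at $s$. This
gives $v_j\le q_j$. Integrating only over $s\in[1/(2\theta_j),1/\theta_j]$ gives
$v_j=\Omega(q_j/\theta_j^3)$. Hence $q_j/\Lambda^2\le v_j\le q_j$ for $0\le j\le p$.

Let $A_0,\dots,A_p$ be independent uniformly random matrices in $\{-1,+1\}^{n\times n}$, and
let $\one$ be the all-ones vector. Applying $\sigma_j$ entrywise, set
\[
u_{-1}:=\frac{\one}{\sqrt n},\qquad
u_j:=\frac{\sigma_j(A_ju_{j-1})}{\sqrt{nv_j}}\quad(0\le j\le p).
\]
The entries of $u_j$ always lie in $[0,\mu_j]$, where
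\begin{equation}\label{eq:mu}
\mu_j:=\frac{\Lambda}{\sqrt{nv_j}},\qquad
\mu_j^2\le\frac{\Lambda^4}{nq_j}\le\frac{\Lambda^4}{R}.
\end{equation}
Typically $u_j$ is nearly a unit vector and has $O(nq_j)$ nonzero entries.

\begin{lemma}\label{lem:typical}
With probability at least $1-n^{-2}$, the following hold for all $0\le j\le p$.
\begin{enumerate}
\item[(a)] $\bigl|\|u_j\|_2^2-1\bigr|\le1/\Lambda$.
\item[(b)] $\|A_ju_{j-1}\|_\infty\le\Lambda$.
\item[(c)] The set $J_j:=\{c:(A_ju_{j-1})_c>\theta_j-1/\Lambda\}$ has at most $9nq_j$ elements.
\item[(d)] $\|A_j\|_{\mathrm{op}}\le C\sqrt n$.
\item[(e)] $|\ip{x}{A_jx'}|\le C\Lambda\,(\|x\|_1\|x'\|_2+\|x\|_2\|x'\|_1)$ for all
$x,x'\in\mathbb R^n$.
\end{enumerate}
\end{lemma}

We call the matrices \emph{typical} when (a)--(e) hold.

\paragraph{Rescaling.}
We shrink the layers so that they fit in the weight budget. Put
\[
\kappa:=\Lambda^{-2},\quad \lambda:=\frac{\kappa}{\sqrt n},\quad
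\tau_0:=\frac{\kappa}{\sqrt R},\quad \tau_j:=\kappa\sqrt{v_j}\,\tau_{j-1}\ \ (j\ge1),\quad
w_j:=\tau_ju_j.
\]
We have $\sqrt n\,\tau_0=\kappa\omega_0$, $\ 1/(\Lambda\omega_j)\le\sqrt{v_j}\le1/\omega_j$,
and $\omega_{j-1}=\omega_j^2$. By induction,
\begin{equation}\label{eq:tau}
\Lambda^{-3j-2}\,\omega_j\le\sqrt n\,\tau_j\le\kappa\,\omega_j\qquad(0\le j\le p).
\end{equation}
So $\tau_j^2$ is roughly $n^{-(1-2^{-j})}$. This is the excess loss that the algorithm of
Section~\ref{sec:alg} reaches in $j$ passes with $n$ samples.

Let $\pi_0$ be the vector $w_0$ with every zero entry replaced by $-\lambda$, and let
\[
\pi_j:=\lambda\tau_{j-1}(A_ju_{j-1}-\theta_j\one)\qquad(1\le j\le p).
\]
For typical matrices, (b) and $\tau_{j-1}\le\tau_0\le1/(2\Lambda)$ show that, entrywise,
\begin{equation}\label{eq:pi}
w_j=(\pi_j)_+\quad\text{and}\quad\pi_j\ge-\lambda\qquad(0\le j\le p).
\end{equation}

\paragraph{The stream.}
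We write binary feature values as $\pm1$. There are $p+2$ blocks of $n$ features, indexed by
$0,\dots,p$ and $*$. Any further features are constant and can be ignored. A stump is a
function $s+s'x_i$, and its weight is $|s|+|s'|$. An ensemble is therefore an affine function
whose coefficient vector
\[
z=(z_0,\dots,z_p,z_*,z_\emptyset)
\]
satisfies $\|z\|_1\le1$, where $z_\emptyset$ is the intercept. Define a vector $b$, with no
intercept component, by
\[
b_0:=\lambda\one+\pi_0,\qquad
b_j:=\lambda(1-\tau_{j-1}\theta_j)\one\quad(1\le j\le p),\qquad b_*:=\lambda\one.
\]
We want the loss of $z$ to be close to
\begin{equation}\label{eq:ideal}
\widetilde L(z):=1+\|z\|_2^2-2\lambda\sum_{j=1}^p\ip{z_j}{A_jz_{j-1}}-2\ip bz.
\end{equation}
The next lemma, which uses Krivine's sine transform~\cite{Krivine79}, supplies the examples.

\begin{lemma}\label{lem:realize}
Let $E$ be a symmetric matrix of order at most $n^2$ with zero diagonal and
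$\|E\|_{\mathrm{op}}\le1/2$. There is a list of $2n^5$ sign vectors with mean zero whose
second-moment matrix is entrywise within $n^{-2}$ of $I+E$.
\end{lemma}

Index rows and columns by the $(p+2)n$ features and the label. For $j\ge1$, let $E_j$ have
$-\lambda A_j$ in block $(j,j-1)$, its transpose in block $(j-1,j)$, and zeros elsewhere. Let
$E_0$ have $b$ in the row and the column of the label, and zeros elsewhere.
\emph{Segment $j$} is a list of examples given by Lemma~\ref{lem:realize} for $(p+1)E_j$. If
this matrix has norm above $1/2$, we use a fixed list of the same length instead. Segment $j$
depends only on $A_j$; for $j=0$ this holds because $u_{-1}$ is fixed. The stream consists of
the segments in the order
\[
p,\ p-1,\ \dots,\ 1,\ 0.
\]

For typical matrices, $\|E_j\|_{\mathrm{op}}\le C\kappa$ for $j\ge1$, and
$\|E_0\|_{\mathrm{op}}=\|b\|_2\le\kappa\sqrt{p+2}+2\tau_0$. So the lemma applies to every
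segment. The stream then has mean zero, and its second moments are within $n^{-2}$ of
$I+\sum_jE_j$. Consequently
\begin{equation}\label{eq:close}
|L(z)-\widetilde L(z)|\le4n^{-2}\qquad\text{whenever }\|z\|_1\le1.
\end{equation}

\subsection{A near-optimal ensemble reveals the last layer}\label{sec:reveal}

If block $j$ were influenced only by block $j-1$, the optimum would be $z_j=w_j$, with block
$*$ absorbing the unused weight. But the interactions in~\eqref{eq:ideal} are symmetric, so
each block also disturbs its predecessor. We show that this feedback is harmless.

\begin{lemma}\label{lem:reveal}
For typical matrices, every $\epsilon$-optimal $z$ satisfies $\|z_p/\tau_p-u_p\|_2\le1/4$.
\end{lemma}

\begin{proof}
Consider the Lagrangian $G(z):=\widetilde L(z)+2\lambda(\|z\|_1-1)$. By (d), the quadratic
part of $G$ is at least $\frac12\|z\|_2^2$, so $G$ is $1$-strongly convex. Let $z^\circ$
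minimize $G$ subject only to
\begin{equation}\label{eq:aux}
\|z_j\|_1\le10\kappa\qquad(0\le j\le p).
\end{equation}
The terms of $G$ involving $z_*$ and $z_\emptyset$ are minimized at zero, so $z^\circ_*=0$ and
$z^\circ_\emptyset=0$. Put $\delta_j:=z_j^\circ-w_j$ and $e_j:=\sqrt n\,\|\delta_j\|_2$, with
$e_{-1}=e_{p+1}=0$. By (a), (c) and~\eqref{eq:tau},
\begin{equation}\label{eq:wnorm}
\sqrt n\,\|w_j\|_2\le2\kappa\omega_j,\qquad \|w_j\|_1\le3\sqrt{nq_j}\,\|w_j\|_2\le6\kappa.
\end{equation}

\medskip\noindent\textbf{Step 1: $z^\circ$ is close to the network.}
Fix all blocks except block $j$ at their values in $z^\circ$. Up to a constant, $G$ becomes
$\Psi_j(z_j)-2\ip{\xi_j}{z_j}$, where
\[
\Psi_j(x):=\|x\|_2^2-2\ip{\pi_j}{x}+4\lambda\|(-x)_+\|_1,\qquad
\xi_j:=\lambda A_j\delta_{j-1}+\lambda A_{j+1}^{\top}z^\circ_{j+1}.
\]
The first term of $\xi_j$ is absent for $j=0$, and the second for $j=p$. Using~\eqref{eq:pi},
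one checks coordinate by coordinate that
\[
\Psi_j(x)-\Psi_j(w_j)\ge\|x-w_j\|_2^2+2\sum_c(-\pi_{j,c})_+\,|x_c|.
\]
Outside $J_j$ we have $-\pi_{j,c}\ge\nu_j$, where $\nu_0:=\lambda$ and
$\nu_j:=\lambda\tau_{j-1}/\Lambda$ for $j\ge1$. By~\eqref{eq:wnorm}, replacing $z_j^\circ$
with $w_j$ respects~\eqref{eq:aux}, so it cannot decrease $G$. Therefore
\begin{equation}\label{eq:block}
e_j^2+2n\nu_j\sum_{c\notin J_j}|z^\circ_{j,c}|\ \le\ 2n\ip{\xi_j}{\delta_j}\ \le\
\frac15\bigl(e_{j-1}+2e_j+e_{j+1}+\omega_{j+1}\bigr).
\end{equation}
The second inequality follows from (e), because all vectors involved have $\ell_1$ norm at
most $1$, $\sqrt n\,\|z^\circ_{j+1}\|_2\le e_{j+1}+\omega_{j+1}$, and $2C\kappa\Lambda\le1/5$.

Let $t:=\max_je_j/\omega_{j+2}$. The sequence $\omega_j$ is decreasing, so the right side
of~\eqref{eq:block} is at most $(4t+1)\omega_{j+1}/5$. At an index attaining the maximum, the
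left side is at least $t^2\omega_{j+1}$. Hence $t\le1$, and for every $j$,
\begin{equation}\label{eq:err}
e_j\le\omega_{j+2}=\omega_j^{1/4},\qquad
2n\nu_j\sum_{c\notin J_j}|z^\circ_{j,c}|\le\omega_{j+1}.
\end{equation}

\medskip\noindent\textbf{Step 2: the constraints~\eqref{eq:aux} are slack.}
We have $n\nu_0\ge\kappa\omega_0=\kappa\omega_1^2$. For $j\ge1$,~\eqref{eq:tau} gives
$n\nu_j\ge\Lambda^{-3j-2}\omega_j^2$. Since $\omega_1,\dots,\omega_p\ge\Lambda^{50p}$, in both
cases $n\nu_j\ge\omega_{j+1}/\kappa$. By~\eqref{eq:err}, the $\ell_1$ mass of $z_j^\circ$
outside $J_j$ is at most $\kappa$. By (c), its mass inside $J_j$ is at most
\[
3\sqrt{nq_j}\,(\|w_j\|_2+\|\delta_j\|_2)\le6\kappa+3\omega_j^{-3/4}\le7\kappa.
\]
Thus $\|z^\circ_j\|_1\le8\kappa$ for all $j$. By convexity, $z^\circ$ is the unconstrained
minimizer of $G$.

\medskip\noindent\textbf{Step 3: near-optimal ensembles are close to $z^\circ$.}
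We have $\|z^\circ\|_1\le8\kappa(p+1)\le1$. Spread the remaining weight $1-\|z^\circ\|_1$
evenly over block $*$, with positive signs. This gives an ensemble $z'$ with $\|z'\|_1=1$ and
$\widetilde L(z')=G(z')\le G(z^\circ)+1/n$. If $z$ is $\epsilon$-optimal,
then~\eqref{eq:close} yields
\[
G(z)\le\widetilde L(z)\le\widetilde L(z')+\epsilon+8n^{-2}\le G(z^\circ)+\epsilon+2/n.
\]
Strong convexity gives $\|z-z^\circ\|_2^2\le2\epsilon+4/n$. The assumption on $\epsilon$
implies $n\epsilon\le n^{2^{-p}}/R\le\omega_p^2/\sqrt R$. Together with~\eqref{eq:err} and
$\omega_p\ge\sqrt R$, this shows that
\[
n\|z_p-w_p\|_2^2=O\bigl(n\epsilon+1+\omega_p^{1/2}\bigr)=O\bigl(\omega_p^2/\sqrt R\bigr).
\]
Finally, $n\tau_p^2\ge\Lambda^{-6p-4}\omega_p^2$ and $\sqrt R=\Lambda^{50p}$. So
$\|z_p-w_p\|_2\le\tau_p/4$.
\end{proof}

\subsection{The last layer stays hidden}\label{sec:hidden}

Suppose that a $p$-pass algorithm with $S\le n^2/R$ bits solves the problem. Fix its random
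bits so that it succeeds with probability at least $2/3$ over $A_0,\dots,A_p$. Entropy and
mutual information are measured in nats.

For $0\le j\le p$, let $\Pi_j$ be the list of memory states at segment boundaries, up to the
moment just before segment $j$ is read for the $(j+1)$-st time. For $j=p$ this moment is the
end of the last pass, so $\Pi_p$ determines the output. We use three facts.
\begin{enumerate}
\item[(F1)] $H(\Pi_j)\le p(p+1)S\le n^2/\sqrt R$.
\item[(F2)] Given $\Pi_j$, the matrices are independent. Each $A_i$ is uniform on the set
$\cA_i(\Pi_j)$ of matrices whose segment takes every recorded entry state of segment $i$ to
the recorded exit state. Independence persists if we also fix $u_0,\dots,u_{j-1}$, since this
puts a separate condition on each of $A_0,\dots,A_{j-1}$.
\item[(F3)] $\cA_{j+1}(\Pi_{j+1})=\cA_{j+1}(\Pi_j)$ for $j<p$, because segment $j+1$ is not
read between the two moments.
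\end{enumerate}

We want to show that the support of $u_j$ cannot be predicted from $\Pi_j$. Counting bits
does not suffice, since the support has a description much shorter than $S$. Instead we
measure how much the algorithm's view would change if one row of $A_j$ were biased towards
activating its coordinate. For $c\in[n]$, let $a$ be row $c$ of $A_j$, and define
\begin{gather*}
V_{j,c}:=\bigl(\Pi_j,\ (A_i)_{i\ne j},\ \text{rows }c+1,\dots,n\text{ of }A_j\bigr),\qquad
T_{j,c}:=\frac{\exp(\theta_j\ip{a}{u_{j-1}})}{\prod_{i=1}^n\cosh(\theta_ju_{j-1,i})},\\
Z_{j,c}:=\E[T_{j,c}\mid V_{j,c}],\qquad D_j:=-\frac1n\sum_{c=1}^n\E\ln Z_{j,c}.
\end{gather*}
The row $a$ is independent of $u_{j-1}$, so $\E Z_{j,c}=1$ and $D_j\ge0$. Also $D_0=0$,
because $\Pi_0$ does not depend on $A_0$. A small value of $D_j$ rules out prediction in the
following sense.

\begin{lemma}\label{lem:predict}
For each $c\in[n]$, let $\psi_c\in[0,\mu_j^2]$ be a function of $V_{j,c}$. Then
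\[
\sum_c\E\bigl[\psi_c\,\one[u_{j,c}>0]\bigr]\le6q_j\sum_c\E\psi_c+6\Lambda^4D_j+\frac1n.
\]
\end{lemma}

\begin{proof}
Fix $c$, and drop the indices on $T$ and $Z$. For typical matrices, (a) and
$\cosh t\le e^{t^2/2}$ give
\[
\one[u_{j,c}>0]\le e^{\theta_j\ip a{u_{j-1}}-\theta_j^2}
\le T\,e^{\theta_j^2(1+1/\Lambda)/2-\theta_j^2}\le3q_jT.
\]
Next, $Z\le2+2(\sqrt Z-1)^2$ and $\E(\sqrt Z-1)^2=2\E(1-\sqrt Z)\le-\E\ln Z$. Hence
\[
\E[\psi_cT]=\E[\psi_cZ]\le2\E\psi_c-2\mu_j^2\,\E\ln Z.
\]
Sum over $c$ and use $nq_j\mu_j^2\le\Lambda^4$. Atypical matrices contribute at most
$n^{-2}\cdot n\mu_j^2\le1/n$.
\end{proof}

To bound $D_{j+1}$ we need a lower bound on an exponential moment of an inner product. In the
next lemma, the coordinates within each vector may be arbitrarily dependent.

\begin{lemma}\label{lem:coupling}
Let $a\in\{-1,+1\}^n$ and $u\in[0,\mu]^n$ be independent random vectors with finite supports,
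and let $0<\theta\le1/(4\mu)$. Put $\bar a_c:=\E[a_c\mid a_1,\dots,a_{c-1}]$ and
$\bar u_c:=\E[u_c\mid u_{c+1},\dots,u_n]$. Then
\[
\E_u\ln\E_a\,e^{\theta\ip au}\ \ge\ \theta\,\E\ip au+\frac{\theta^2}{2}
\Bigl((1-2\theta\mu)\,\E\|u\|_2^2-\sum_c\E\bar u_c^2-\sum_c\E[\bar a_c^2u_c^2]\Bigr).
\]
\end{lemma}

\begin{proof}
Let $X_c:=\theta(a_c-\bar a_c)(u_c-\bar u_c)$ and $W:=\prod_c(1+X_c)$. We have
$|X_c|\le2\theta\mu\le1/2$, so $W>0$. The variable $X_c$ depends only on $a_{\le c}$ and
$u_{\ge c}$. It has mean zero given $(a_{<c},u)$, and also given $(a,u_{>c})$.

Averaging over $a_n,\dots,a_1$ in turn shows that $\E_aW=1$ for every $u$. So $W$ is a
probability density for each $u$, and Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\E_u\ln\E_a\,e^{\theta\ip au}\ge\E\bigl[W(\theta\ip au-\ln W)\bigr]=\sum_c\E[W\phi_c],
\end{equation}
where $\phi_c:=\theta a_cu_c-\ln(1+X_c)$. The function $\phi_c$ also depends only on
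$a_{\le c}$ and $u_{\ge c}$. Averaging over $a_n,\dots,a_{c+1}$ removes the factors of $W$
with index above $c$. Averaging next over $u_1,\dots,u_{c-1}$ removes those with index below
$c$. Thus $\E[W\phi_c]=\E[(1+X_c)\phi_c]$.

By independence,
\[
\E[X_c\,\theta a_cu_c]=\theta^2\,\E(a_c-\bar a_c)^2\,\E(u_c-\bar u_c)^2=\E X_c^2.
\]
For $|t|\le1/2$ we have $(1+t)\ln(1+t)\le t+t^2/2+|t|^3/2$. It follows that
\[
\E[W\phi_c]\ge\theta\,\E[a_cu_c]+\bigl(\tfrac12-\theta\mu\bigr)\E X_c^2.
\]
Finally,
\[
\E X_c^2=\theta^2(1-\E\bar a_c^2)(\E u_c^2-\E\bar u_c^2)
\ge\theta^2\bigl(\E u_c^2-\E\bar u_c^2-\E[\bar a_c^2u_c^2]\bigr).
\]
Substituting into~\eqref{eq:gibbs} and using $0\le1-2\theta\mu\le1$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:step}
For $0\le j<p$, we have $D_{j+1}\le\Lambda^6\bigl(D_j+R^{-1/2}\bigr)$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_j$ and $\theta=\theta_{j+1}$. By~\eqref{eq:mu},
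$\theta\mu\le\Lambda^3/\sqrt R\le1/4$. Fix $r\in[n]$, let $a$ be row $r$ of $A_{j+1}$, and let
\[
Y:=\bigl(\Pi_j,\ u_0,\dots,u_{j-1},\ \text{rows }r+1,\dots,n\text{ of }A_{j+1}\bigr).
\]
By (F2), $a$ and $u_j$ are independent given $Y$. By (F2) and (F3), the law of $a$ given
$V_{j+1,r}$ is the same as its law given $Y$. Hence
\[
Z_{j+1,r}=\frac{\E_{a'}\exp(\theta\ip{a'}{u_j})}{\prod_c\cosh(\theta u_{j,c})},
\]
where $a'$ is drawn from the law of $a$ given $Y$.

Apply Lemma~\ref{lem:coupling} conditionally on $Y$, with
\[
\bar a_{r,c}:=\E[a_c\mid Y,a_{<c}],\qquad
\bar u_c:=\E[u_{j,c}\mid Y,u_{j,c+1},\dots,u_{j,n}],
\]
and then average over $Y$. The linear term vanishes, since unconditionally $a$ is uniform and
independent of $u_j$. Using $\ln\cosh t\le t^2/2$ and $\theta^2/2\le\Lambda$, we get
\begin{equation}\label{eq:three}
-\E\ln Z_{j+1,r}\le\Lambda\Bigl(2\theta\mu\,\E\|u_j\|_2^2+\sum_c\E\bar u_c^2
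+\sum_c\E[\bar a_{r,c}^2u_{j,c}^2]\Bigr).
\end{equation}
We bound the three terms in turn. Both $\bar u_c$ and $\bar a_{r,c}$ are functions of
$V_{j,c}$, so Lemma~\ref{lem:predict} is available for them.

First, $\E\|u_j\|_2^2\le2$ by Lemma~\ref{lem:typical}(a) and~\eqref{eq:mu}. So the first term
is at most $4\Lambda^3/\sqrt R$.

Second, $\E\bar u_c^2=\E[\bar u_cu_{j,c}]\le\E[\mu\bar u_c\,\one[u_{j,c}>0]]$. By
Lemma~\ref{lem:typical}(c),
\[
\sum_c\E[\mu\bar u_c]=\mu\,\E\|u_j\|_1\le\mu^2(9nq_j+1/n)\le10\Lambda^4.
\]
Lemma~\ref{lem:predict} with $\psi_c=\mu\bar u_c$ bounds the second term by
$60\Lambda^4/R+6\Lambda^4D_j+1/n$.

Third, Lemma~\ref{lem:predict} with $\psi_c=\mu^2\bar a_{r,c}^2$ bounds the last term by
\[
\frac{6\Lambda^4}{n}\sum_c\E\bar a_{r,c}^2+6\Lambda^4D_j+\frac1n.
\]
A random sign with mean $t$ has entropy at most $\ln2-t^2/2$. Apply the chain rule to the
entries of $A_{j+1}$, taking the rows from last to first and each row from left to right.
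This gives
\[
\frac12\sum_{r,c}\E\bar a_{r,c}^2\le I(A_{j+1};\Pi_j,u_0,\dots,u_{j-1})
\le H(\Pi_j)\le\frac{n^2}{\sqrt R}.
\]
The middle inequality holds because $A_{j+1}$ is independent of $u_0,\dots,u_{j-1}$.

Averaging~\eqref{eq:three} over $r$ now yields $D_{j+1}\le O(\Lambda^5)(D_j+R^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
From $D_0=0$ and Lemma~\ref{lem:step} we get $D_p\le2\Lambda^{6p}R^{-1/2}=2\Lambda^{-44p}$.
Let $z$ be the output of the algorithm. Form $\widehat u$ by clipping the entries of
$z_p/\tau_p$ to $[0,\mu_p]$, and replace $\widehat u$ by $0$ if its Euclidean norm exceeds
$2$. Then $\widehat u$ is a function of $\Pi_p$. Lemma~\ref{lem:predict} with
$\psi_c=\widehat u_c^2$ gives
\[
\E\sum_c\widehat u_c^2\,\one[u_{p,c}>0]\le\frac{24}{R}+6\Lambda^4D_p+\frac1n<\frac1{10}.
\]

With probability at least $2/3-n^{-2}\ge3/5$, the matrices are typical and $z$ is
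$\epsilon$-optimal. Clipping cannot increase the distance to $u_p$. On this event,
Lemma~\ref{lem:reveal} therefore shows that the clipped vector is within $1/4$ of $u_p$, and
by (a) it is not replaced by $0$. Its restriction to the support of $u_p$ has squared norm at
least $(\|u_p\|_2-1/4)^2\ge1/2$. So the expectation above is at least $3/10$, a contradiction.
\end{proof}

\subsection{Lower bound for any number of passes}\label{sec:floor}

We finish by showing that, for every $d$, the space $\tO(d/\epsilon)$ is optimal up to
polylogarithmic factors among algorithms with polylogarithmically many passes. We reduce from
set disjointness, whose randomized communication complexity on a universe of size $k$ is
$\Omega(k)$~\cite{KalyanasundaramS92,Razborov92}.

\begin{theorem}\label{thm:floor}
For all $d,p\ge1$ and all sufficiently small $\epsilon$, every randomized $p$-pass algorithm
that solves the problem uses $\Omega(d/(p\epsilon))$ bits, even if $N$ and $m$ are
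$O(1/\epsilon)$.
\end{theorem}

\begin{proof}
Let $n:=\lfloor1/(32\epsilon)\rfloor$. Alice and Bob hold subsets of $[n]\times[d]$. For every
$s\in[n]$ and each $t\in\{s,s+n\}$, each player creates four examples with labels
$-1,+1,+1,-1$. If $(s,i)$ is in the player's set, feature $i$ of these examples takes the
values $3t-2,\ 3t-1,\ 3t-1,\ 3t$, in this order. Otherwise it equals $3t$ on all four. Thus
$N=6n$, $m=16n$ and $\epsilon m\le1/2$.

\medskip\noindent\textbf{Case 1: the sets are disjoint.}
Any threshold separates at most one quadruple. So the labels on its left sum to $-1$, $0$ or
$1$, and those on its right sum to the negative of that. Every stump $T$ of weight at most one
has $\sum_ky_kT(x_k)\le2$, and the same follows for every ensemble. Hence $mL(f)\ge m-4$ for
all $f\in\cF_1$.

\medskip\noindent\textbf{Case 2: both sets contain $(s,i)$.}
Let $f$ equal $1/2$ when feature $i$ is $3s-1$ or $3(s+n)-1$, and $0$ otherwise. The indicator
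of a single value is the average of two $\pm1$ stumps, so $f\in\cF_1$. It is nonzero on
exactly eight examples, all labelled $+1$. Hence $mL(f)=m-6$, and every $\epsilon$-optimal
ensemble has $mL\le m-11/2$.

\medskip
The players simulate an $S$-bit algorithm with $2pS$ bits of communication, after which both
know its output. Alice then sends her share of $mL$ to within $1/2$, which lets Bob tell the
cases apart. Therefore $2pS+O(\log n)=\Omega(nd)$.
\end{proof}

\appendix
\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:isometry}]
Let $\Gamma:=\{2^{-i}:0\le i\le\lceil\log_2K\rceil\}$. For $s\in\Gamma$, let
$k_s:=\lceil32s^{-2}\ln(2K)\rceil$. By the Chernoff bound, a fixed set $U$ of examples
satisfies $\Pm[U]\le2\PK[U]+8\ln(1/\delta')/K$ with probability at least $1-\delta'$. Take
$\delta'=\delta/(|\Gamma||\cH|^{k_s})$ and apply a union bound. With probability at least
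$1-\delta$, for every $s\in\Gamma$ and every average $g'$ of $k_s$ members of $\cH$,
\begin{equation}\label{eq:net}
\Pm\bigl[|g'|\ge\tfrac34s\bigr]\le2\PK\bigl[|g'|\ge\tfrac34s\bigr]
+O\Bigl(\frac{\ln K\,\ln(|\cH|/\delta)}{s^2K}\Bigr).
\end{equation}
Now let $g=f_c\in\cF$, and let $g'$ be the average of $k_s$ independent draws from $c$. For each
$x$, Hoeffding's inequality gives $|g'(x)-g(x)|\le s/4$ except with probability $1/K$. Taking
the expectation of~\eqref{eq:net} over $g'$ gives
\[
\Pm\bigl[|g|\ge s\bigr]\le2\PK\bigl[|g|\ge s/2\bigr]
+O\Bigl(\frac{\ln K\,\ln(|\cH|/\delta)}{s^2K}\Bigr).
\]
Multiply by $4s^2$ and sum over $s\in\Gamma$. The lemma follows from the pointwise bounds
\[
g^2\le K^{-2}+4\sum_{s\in\Gamma}s^2\,\one[|g|\ge s],\qquad
\sum_{s\in\Gamma}s^2\,\one[|g|\ge s/2]\le\frac{16}{3}g^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Let $\overline\Phi$ denote the standard normal tail. We use the moderate deviation theorem of
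Jing, Shao and Wang~\cite{JingSW03}, specialized to weighted sums of signs. If $a$ is a uniform
sign vector, $\|u\|_2=1$, and $0\le t\le\|u\|_\infty^{-1/3}$, then
\begin{equation}\label{eq:cramer}
\Pr[\ip au\ge t]=\overline\Phi(t)\,\bigl(1+O((1+t)^3\|u\|_\infty)\bigr),
\end{equation}
with an absolute implied constant.

\medskip\noindent\textbf{Part (a).}
Let $\zeta_{-1}:=0$, and let $\zeta_j:=\Lambda^{3j+6}/\sqrt R\le\Lambda^{-41}$ for
$0\le j\le p$. We prove by induction that $|\|u_j\|_2^2-1|\le\zeta_j$, with failure probability
at most $n^{-4}$ in each step. Condition on a value of $u_{j-1}$ that satisfies the bound. It
has $\|u_{j-1}\|_\infty\le\Lambda^2/\sqrt R$. We have $|(\ln\overline\Phi)'(t)|\le1+t$ for
$t\ge0$. Applying~\eqref{eq:cramer} to $u_{j-1}/\|u_{j-1}\|_2$ therefore gives, uniformly for
$0\le t\le2\Lambda$,
\[
\Pr[\ip a{u_{j-1}}\ge t]=\overline\Phi(t)\,(1+O(\zeta')),\qquad
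\zeta':=\Lambda^5/\sqrt R+\Lambda^2\zeta_{j-1}.
\]
Every random variable $X$ satisfies
$\E\sigma_j(X)^2=\int_0^\Lambda2t\Pr[X\ge\theta_j+t]\,dt$. So $\|u_j\|_2^2$ has conditional mean
$1+O(\zeta')$. It is a sum of $n$ independent terms in $[0,\Lambda^4/R]$. By Bernstein's
inequality, it is within $O(\Lambda^3/\sqrt R)$ of its mean with probability at least
$1-n^{-4}$. The total deviation from $1$ is $O(\zeta')\le\zeta_j$.

\medskip\noindent\textbf{Parts (b) and (c).}
Condition on $u_{j-1}$ with $\|u_{j-1}\|_2^2\le1+1/\Lambda$. By Hoeffding's inequality, a row
violates (b) with probability at most $2e^{-\Lambda^2/4}$. It belongs to $J_j$ with probability
at most
\[
\exp\Bigl(-\tfrac12(\theta_j-1/\Lambda)^2(1-1/\Lambda)\Bigr)
\le q_j\exp\Bigl(\frac{\theta_j}{\Lambda}+\frac{\theta_j^2}{2\Lambda}\Bigr)\le3q_j.
\]
The rows are independent and $nq_j\ge R$. So the Chernoff bound gives $|J_j|\le9nq_j$ except
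with probability $e^{-R}$.

\medskip\noindent\textbf{Part (d).}
An $n\times n$ matrix of independent uniform signs has operator norm $O(\sqrt n)$ with
probability at least $1-2e^{-n}$~\cite[Theorem~4.4.5]{Vershynin18}.

\medskip\noindent\textbf{Part (e).}
This is a bound of Chevet type. First let $x,x'\in\{0,\pm1\}^n$ have supports of sizes
$k,k'\ge1$. There are at most $(2n)^{k+k'}$ such pairs. By Hoeffding's inequality and a union
bound, with probability at least $1-n^{-4}$ all pairs, for all $k$ and $k'$, satisfy
\[
|\ip x{A_jx'}|\le\sqrt{20\Lambda\,kk'(k+k')}
\le\sqrt{20\Lambda}\,\bigl(\|x\|_1\|x'\|_2+\|x\|_2\|x'\|_1\bigr).
\]
A general vector can be written as $x=\int_0^\infty x^{(t)}dt$, where
$x^{(t)}_c:=\operatorname{sign}(x_c)\,\one[|x_c|>t]$. We have
$\int_0^\infty\|x^{(t)}\|_1\,dt=\|x\|_1$. If $x_1^*\ge\dots\ge x_n^*$ are the absolute values of
the entries of $x$, then
\[
\int_0^\infty\|x^{(t)}\|_2\,dt=\sum_kx_k^*\bigl(\sqrt k-\sqrt{k-1}\bigr)
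\le\sum_k\frac{x_k^*}{\sqrt k}\le\sqrt{1+\Lambda}\,\|x\|_2.
\]
Decomposing both vectors in this way and using bilinearity gives (e).

\medskip
The failure probabilities add up to $O(pn^{-4})\le n^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Let $E'$ have entries $\sin(\pi E_{ik}/2)$. The operator norm is submultiplicative under
entrywise products. Expanding the sine in a power series thus gives
$\|E'\|_{\mathrm{op}}\le\sinh(\pi/4)<1$. So $I+E'$ is the covariance matrix of a centered
Gaussian vector $g$ with unit variances. For $i\ne k$, the arcsine formula gives
\[
\E[\operatorname{sign}(g_i)\operatorname{sign}(g_k)]=\frac2\pi\arcsin E'_{ik}=E_{ik}.
\]
Draw $n^5$ independent copies of $\operatorname{sign}(g)$. By Hoeffding's inequality, the
probability that some empirical second moment is off by more than $n^{-2}$ is at most
$2n^4e^{-n/2}<1$. Fix an outcome with no such error, and append the negation of every vector.
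This makes the mean zero and leaves the second moments unchanged.
\end{proof}

\end{document}
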